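# Necessary and Sufficient Conditions for Limit Theorems of Stochastic Gradient Descent with Infinite Variance

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic gradient descent (SGD) has a stable limit law when the loss is strongly convex and the gradient noise is regularly varying with index $\alpha\in(1,2)$. In several dimensions this is a theorem of Blanchet, Mijatović and Yang. We determine exactly when a limit law exists. Assuming only a first moment for the noise at the minimizer, we prove that the normalized last iterate has a non-degenerate limit if and only if this noise lies in a stable domain of attraction, with index $\alpha\in[1,2]$. The result covers losses that are not strongly convex. It follows from a criterion valid for every integrable noise and along every subsequence, which compares SGD with step size $\eta$ to the average of $1/\eta$ noise vectors. The criterion also identifies all subsequential limit laws. For steps $c/n$ we find the exact range of $c$ in which the equivalence holds. We apply the results to least squares and logistic regression.

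## 1 Introduction

SGD, which goes back to Robbins and Monro [15], minimizes a population loss $\ell$ on $\mathbb R^d$ using noisy gradients. From a fixed point $\theta_1$ it computes
$$\theta_{k+1}=\theta_k-\eta_k\nabla\ell(\theta_k,\xi_{k+1}),\tag{1}$$
where the $\xi_k$ are i.i.d. copies of $\xi$ and $\mathbb E\nabla\ell(\theta,\xi)=\nabla\ell(\theta)$. Let $\theta^*$ be the minimizer, and put
$$H=\nabla^2\ell(\theta^*),\qquad \varepsilon=-\nabla\ell(\theta^*,\xi).$$

Confidence statements about $\theta^*$ rest on the limit law of the error. When $\varepsilon$ has finite variance, $(\theta_n-\theta^*)/\sqrt{\eta_n}$ is asymptotically Gaussian [14, 16]. Evidence of much heavier gradient noise [19] has drawn attention to infinite variance. For $\eta_n=cn^{-\rho}$ with $\rho\in(0,1)$, and regularly varying noise of index $\alpha\in(1,2)$, Blanchet, Mijatović and Yang [3, Theorem 4.1] obtained
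$$\eta_n^{1/\alpha-1}b_1(\eta_n^{-1})(\theta_n-\theta^*)\Rightarrow\int_0^\infty e^{-Ht}\,dL_t.\tag{2}$$
Here $b_1$ is slowly varying and $L$ is the stable Lévy process attracting the partial sums of $\varepsilon$. The limit is the stationary law of an Ornstein–Uhlenbeck (OU) process.

These theorems start from a tail hypothesis and derive a limit. They do not say whether the hypothesis is needed, whether other limits can occur, or what happens for noise with an irregular tail. We answer all three questions.

- The last iterate has a non-degenerate limit law **if and only if** $\varepsilon$ lies in a stable domain of attraction (Theorem 4.1). The "if" part contains (2), and extends it to $\alpha\in\{1,2\}$ and to losses that are not strongly convex.
- For every integrable noise and along every subsequence, we give necessary and sufficient conditions for tightness and for convergence in law (Theorems 3.1 and 4.2).
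- For slowly decaying steps, the possible subsequential limits are exactly the stationary laws of Lévy-driven OU processes with drift matrix $H$. A single noise distribution produces all of them (Proposition 4.4).

**Related literature on limit laws of SGD with infinite variance.** The first stable limit is due to Krasulina [9], in one dimension. Wang et al. [20] proved moment bounds and a stable limit for averaged iterates. Averaging and inference are developed further in [2, 11]. The closest work after [3] is that of Głowacki, Kulik and Soulier [6, Theorem 4.5]. They prove (2) for growing mini-batches and regularly varying steps, and replace the almost sure Lipschitz condition of [3] by an $L^p$ condition. Li, Lei, Wei and Wu [12] obtain moment bounds and exact tail asymptotics for constant steps. The last-iterate results of [3, 6, 12] share three features:

- the noise is assumed to be regularly varying, with index strictly between 1 and 2;
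- the restoring force grows linearly with the distance from $\theta^*$;
- the conditions are only shown to be sufficient.

We know of no earlier converse for SGD. Kevei [8] proved a Gaussian converse for linear combinations of i.i.d. variables with comparable weights. In SGD the weights decay exponentially, and the error is a nonlinear function of the noise. The known linearization arguments use tail assumptions, which a converse cannot take for granted. We treat one sample per step, so growing batches are outside our scope.

**Technique overview.** We avoid moments of the iterates at the fluctuation scale. Instead we use bounded Lyapunov functions on tubes that shrink as the final time approaches. Stopped Lyapunov functions are a classical tool [10], and the work here lies in the choice of tubes.

A linearly shrinking tube gives consistency. A tube that shrinks more slowly than the gradient flow confines the iterates. Inside it the error is close to a weighted sum of independent vectors, an approximation also used in [6]. A tube that shrinks faster than the flow is hard to re-enter, so a large past shock remains visible at the final time. This gives the converse.

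Section 2 lists the assumptions. Sections 3 and 4 state the results for constant and decaying steps. Section 5 treats two regression models, Section 6 contains the proofs, and Section 7 concludes.

**Notations.** We write $|\cdot|$ for the Euclidean norm, $\Rightarrow$ for convergence in law, and $\lambda$ for the least eigenvalue of $H$. A law is *non-degenerate* if it is not a point mass. We put
$$F(x)=\min(|x|^2,1),\qquad \Upsilon(x)=\min(|x|^2,|x|),\qquad \langle x\rangle=\sqrt{1+|x|^2},$$
$$Q(b)=\mathbb EF(\varepsilon/b),\qquad \tau(b)=\mathbb E[\varepsilon\mathbf 1(|\varepsilon|\le b)].$$
The sum of $N$ independent copies of $\varepsilon$ is $S_N$. Finally, $\bar\varepsilon_N=S_N/N$ and $N_n=\lfloor1/\eta_n\rfloor$.

## 2 Preliminaries

**Definition 2.1 (Domain of attraction).** The vector $\varepsilon$ lies in a stable domain of attraction if $(S_N-Nu_N)/B_N$ has a non-degenerate limit law for some $B_N>0$ and $u_N\in\mathbb R^d$.

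The limit is then stable with some index $\alpha\in(0,2]$, and $B_N$ is regularly varying with index $1/\alpha$. If $\alpha>1$ and $\mathbb E\varepsilon=0$, then $Nu_N/B_N$ converges, so one may take $u_N=0$. These facts follow from [5, XVII.5], applied to a basis of directions in which the limit is non-degenerate.

**Definition 2.2 (Limit laws).** Let $0\le\kappa<2\lambda$, and let $L$ be a Lévy process with exponent $\psi$, that is, $\mathbb Ee^{iu^\top L_1}=e^{\psi(u)}$. Let $Z_{L,T}$ be infinitely divisible with exponent
$$\Psi_T(u)=\int_0^Te^{-\kappa t}\,\psi\big(e^{(\kappa I-H)t}u\big)\,dt.\tag{3}$$
We write $Z_L$ for its limit in law as $T\to\infty$, when that limit exists.

We use $\kappa=1/c$ for the steps $c/n$, and $\kappa=0$ in all other cases.

For $\kappa=0$, $Z_L=\int_0^\infty e^{-Ht}dL_t$ has the stationary law of $dZ_t=-HZ_t\,dt+dL_t$. It exists exactly when $\mathbb E\log(1+|L_1|)<\infty$, and the laws obtained in this way are the $H$-selfdecomposable laws [18]. For $\kappa>0$ the limit always exists, because $|\psi(u)|\le C(1+|u|^2)$.

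The next three assumptions are in force throughout. Put
$$\Gamma(\theta)=(\theta-\theta^*)^\top\nabla\ell(\theta),\qquad D(\theta,\xi)=\nabla\ell(\theta,\xi)-\nabla\ell(\theta^*,\xi).$$

**Assumption 2.3 (Noise).** $\mathbb E|\varepsilon|<\infty$, $\mathbb E\varepsilon=0$ and $\mathbb P(\varepsilon\ne0)>0$.

**Assumption 2.4 (Loss).** The loss is $C^2$ near $\theta^*$ and $\lambda>0$. For some $\mu,\Lambda>0$ and all $\theta$,
$$|\nabla\ell(\theta)|\le\Lambda|\theta-\theta^*|,\qquad \Gamma(\theta)\ge\mu\Upsilon(\theta-\theta^*).$$

The lower bound on $\Gamma$ holds for every convex loss with $\lambda>0$, since radial derivatives of a convex function are nondecreasing.

**Assumption 2.5 (Increments).** There are $p\in(1,2]$, $C_0<\infty$ and a bounded function $\omega\ge0$, with $\omega(\theta)\to\omega(\theta^*)=0$ as $\theta\to\theta^*$, such that
$$\mathbb E\Upsilon\big(D(\theta,\xi)/b\big)\le\omega(\theta)Q(b)+C_0\Gamma(\theta)^{p/2}b^{-p}\qquad\text{for all }\theta\text{ and }b\ge1.$$
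If $p<2$, we also require $\Gamma(\theta)\ge\mu|\theta-\theta^*|^2$.

Since $\Upsilon(x)\le|x|^p$, and $Q(b)\ge Q(1)b^{-2}$ for $b\ge1$, either of the following is sufficient.

- **(A)** $\mathbb E|D(\theta,\xi)|^2\le C(1+\Gamma(\theta))$, and $\mathbb E|D(\theta,\xi)|^2\to0$ as $\theta\to\theta^*$. Here $p=2$. This is a relaxed form of expected co-coercivity [13].
- **(B)** $\mathbb E|D(\theta,\xi)|^p\le C|\theta-\theta^*|^p$ for one $p\in(1,2]$, and $\Gamma(\theta)\ge\mu|\theta-\theta^*|^2$. Conditions of this kind are used in [6, 12].

The hypotheses of [3, Theorem 4.1] imply ours with $p=2$. Their positivity condition on the Hessian, tested on eigenvectors, gives strong convexity. Their Taylor condition makes the Hessian continuous. Their almost sure Lipschitz bound gives the growth bound and (B).

**Definition 2.6 (Normalization).** Deterministic sequences $m_n\in\mathbb R^d$ and $s_n>0$ are *admissible* if $m_n\to\theta^*$, $s_n\to0$ and, in the case $p<2$ only, $\eta_n^{1-1/p}|m_n-\theta^*|=o(s_n)$.

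The centering $m_n=\theta^*$ is always allowed. For $p=2$, every normalization under which $(\theta_n-m_n)/s_n$ has a non-degenerate limit is admissible, because $\theta_n\to\theta^*$ in probability (Lemma 6.4).

## 3 Constant step size

In this section the run of length $n$ uses a single step size $\eta_n$, where
$$\eta_n\to0,\qquad n\eta_n/\log(1/\eta_n)\to\infty.$$
We compare the normalized iterate with a normalized sample mean:
$$X_n=\frac{\theta_n-m_n}{s_n},\qquad M_n=\frac{\bar\varepsilon_{N_n}-\nabla\ell(m_n)}{s_n}.$$
The comparison involves the condition
$$\lim_{K\to\infty}\limsup_n\ \frac1{\eta_n}\,\mathbb E\log^+\frac{\eta_n|\varepsilon|}{Ks_n}=0.\tag{4}$$

**Theorem 3.1.** Let $n\to\infty$ along any infinite set, and let $(m_n,s_n)$ be admissible.

(a) $X_n$ is tight if and only if $M_n$ is tight and (4) holds.

(b) $X_n$ converges in law if and only if $M_n$ converges in law and (4) holds. In that case $M_n\Rightarrow L_1$ for a Lévy process $L$, the limit $Z_L$ exists, and $X_n\Rightarrow Z_L$.

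The logarithm appears because SGD needs about $\eta_n^{-1}\log R$ steps to forget a displacement of size $Rs_n$. Similar conditions govern the continuity of the map from a Lévy process to its stationary OU law [1, 7, 18].

## 4 Decaying step size

We consider two kinds of schedule.

- **(S1)** $\eta_n$ decreases to 0 and is regularly varying with index $-\rho$, where $0\le\rho<1$. The main example is $cn^{-\rho}$ with $0<\rho<1$.
- **(S2)** $\eta_n=c/n$ with $c\lambda>1/2$.

Our main result is the following.

**Theorem 4.1.** Under (S1) or (S2), the following are equivalent.

(i) For some admissible $(m_n,s_n)$, the sequence $(\theta_n-m_n)/s_n$ has a non-degenerate limit law.

(ii) $\varepsilon$ lies in a stable domain of attraction.

Every limit in (i) has the form $Z_L$ with $L$ stable of index $\alpha\in[1,2]$. If $(S_N-Nu_N)/B_N\Rightarrow L_1$ with $L_1$ non-degenerate, and $m_n$ is the solution near $\theta^*$ of $\nabla\ell(m_n)=u_{N_n}$, then
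$$\frac{\theta_n-m_n}{\eta_nB_{N_n}}\Rightarrow Z_L.$$
For $\alpha>1$ one may take $u_N=0$ and $m_n=\theta^*$.

Under (S1), with regularly varying noise of index $\alpha\in(1,2)$, this gives (2). Under (S2), for strictly stable $L$, formula (3) gives the stationary OU law with drift matrix $H-c^{-1}(1-1/\alpha)I$, in agreement with [3, Corollary 4.3].

Theorem 4.1 is deduced from the analogue of Theorem 3.1.

**Theorem 4.2.** Under (S1), Theorem 3.1 holds as stated. Under (S2), it holds with condition (4) deleted and $\kappa=1/c$.

In particular, each polynomial rate corresponds to an exact tail condition.

**Corollary 4.3.** Assume (S1) or (S2). For $1<\alpha<2$, we have $\theta_n-\theta^*=O_{\mathbb P}(\eta_n^{1-1/\alpha})$ if and only if $\sup_{b>0}b^\alpha\mathbb P(|\varepsilon|>b)<\infty$. Also, $\theta_n-\theta^*=O_{\mathbb P}(\sqrt{\eta_n})$ if and only if $\mathbb E|\varepsilon|^2<\infty$.

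By Theorem 4.2, every subsequential limit has the form $Z_L$. The next result shows that all these laws occur. Its construction adapts Doeblin's universal law for sums [4].

**Proposition 4.4.** Fix a schedule (S1) or (S2).

(a) There is a noise law, with finite moments of every order below 2, that has the following property. For every problem with this noise that satisfies our assumptions, every $Z_L$ is a subsequential limit of $(\theta_n-m_n)/s_n$ for suitable $m_n,s_n$.

(b) Under (S1), there are a noise law, a subsequence and scales $s_n\to0$ such that, with $m_n=\theta^*$, $M_n$ converges in law but $X_n$ is not tight. Thus (4) cannot be omitted.

The bound on $c$ in (S2) is also exact.

**Proposition 4.5.** Let $d=1$ and $\nabla\ell(\theta,\xi)=\theta-\varepsilon$, so that $\lambda=1$, and let $\theta_1=0$. There is a noise satisfying Assumption 2.3 and lying in no stable domain of attraction for which statement (i) of Theorem 4.1 holds with $\eta_n=c/n$, for every $0<c\le1/2$.

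## 5 Applications

### 5.1 Ordinary Least Squares

Let $y=x^\top\theta^*+e$, where $xe$ is integrable, centered and not identically zero. Suppose that $\mathbb E[xx^\top]$ is positive definite and that $\mathbb E|x|^{2p}<\infty$ for some $p\in(1,2]$. The error $e$ may depend on $x$. For the squared loss,
$$\varepsilon=xe,\qquad D(\theta,\xi)=xx^\top(\theta-\theta^*),$$
so (B) holds. Hence SGD has a non-degenerate limit under an admissible normalization exactly when $xe$ lies in a stable domain of attraction. It attains the rate $\sqrt{\eta_n}$ exactly when $\mathbb E|xe|^2<\infty$.

### 5.2 Logistic Regression

Let $g(t)=1/(1+e^{-t})$. Suppose we observe a real surrogate label $\tilde y$ with $\mathbb E[\tilde y\mid x]=g(x^\top\theta^*)$. An example is a binary label that is sometimes missing and is reweighted by its inverse observation probability. Small observation probabilities then produce heavy tails. Without any penalty, the stochastic gradient is $(g(x^\top\theta)-\tilde y)x$.

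Assume that $\mathbb E|x|^2<\infty$, that $\mathbb E[xx^\top]$ is positive definite, and that $\varepsilon=(\tilde y-g(x^\top\theta^*))x$ is integrable and not identically zero. The population loss is convex, with a bounded continuous Hessian and $\lambda>0$. Since $|D|\le|x|$, dominated convergence gives (A). All our results therefore apply, although the population gradient is bounded and the loss is not strongly convex.

## 6 Proofs

### 6.1 Proof Sketch for Theorems 3.1 and 4.2

**Step 1: Confinement.** A quantity $J_n(\sigma)$ measures the total effect of past noise at scale $\sigma$. When it is small, the iterates stay in a slowly shrinking tube of final radius $\sigma$ (Lemma 6.6).

**Step 2: Approximation.** Inside this tube the distant past is negligible, and the recent past can be linearized. This identifies the limit (Lemma 6.7).

**Step 3: Converse.** If $\theta_n$ is concentrated at a scale much finer than $\sigma$, the path cannot have left a rapidly shrinking tube (Lemma 6.8). This excludes large shocks, so Step 2 applies at scale $\sigma$. The resulting limit is a point mass, which forces $J_n(\sigma)\to0$ (Lemma 6.9).

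### 6.2 Auxiliary Lemmas

We take $\theta^*=0$ and write $h=\nabla\ell$. In a run of length $n$, let $\eta=\eta_n$ and $N=N_n$, and let $\eta_k$ be the $k$-th step of that run. For constant steps this means $\eta_k=\eta$. The remaining time at step $k$ is $t_k=\sum_{j=k}^{n-1}\eta_j$.

With $\varepsilon_k=-\nabla\ell(0,\xi_k)$ and $D_{k+1}=D(\theta_k,\xi_{k+1})$, recursion (1) reads
$$\theta_{k+1}=\theta_k+\eta_k(\varepsilon_{k+1}-D_{k+1}).$$
We write $\mathbb E_k$ for expectation given $\mathcal F_k=\sigma(\xi_j:j\le k)$. Constants $C$ and $c'>0$ may change from line to line.

The function $Q$ is nonincreasing, $b^2Q(b)$ is nondecreasing, $\mathbb P(|\varepsilon|>b)\le Q(b)$, and $\int_0^\infty Q=2\mathbb E|\varepsilon|$. As $b\to\infty$, we have $\tau(b)\to0$ and $\mathbb E\Upsilon(\varepsilon/b)=o(1/b)$. The Cauchy–Schwarz inequality gives
$$|\tau(b)-\tau(b')|^2\le\max(b,b')^2\,Q(b)Q(b').\tag{5}$$
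Since $\Upsilon(x+y)\le4\Upsilon(x)+4\Upsilon(y)$, our assumptions imply, for $b\ge1$,
$$\mathbb E\Upsilon\Big(\frac{D(x,\xi)}b\Big)+\mathbb E\Upsilon\Big(\frac{D(x,\xi)-h(x)}b\Big)\le C\Big(\omega(x)Q(b)+\frac{|x|^p}{b^p}\Big).\tag{6}$$
The map $h$ is a $C^1$ diffeomorphism near 0 and has linear growth. After enlarging $\Lambda$, we therefore have $|h(x)-h(m)|\le\Lambda|x-m|$ for all $x$ and all sufficiently small $m$.

Let $\varphi(y)=\log(1+|y|^2)$ if $\kappa=0$, and $\varphi=F$ under (S2). Define
$$J_n(\sigma)=\eta^{-1}\,\mathbb E\varphi(\eta\varepsilon/\sigma).$$
This function is continuous and decreases to 0 as $\sigma\to\infty$. Since $\varphi\le\Upsilon$, we have $J_n(\delta)\to0$ for each fixed $\delta>0$. Also
$$Q(\sigma/\eta)\le2\eta J_n(\sigma),\qquad J_n(\sigma)\le K^2J_n(K\sigma)\quad(K\ge1).\tag{7}$$
For $\gamma>0$, direct computation gives
$$\log(1+|y|^2)\le2\gamma\int_0^\infty F(e^{-\gamma t}y)\,dt=F(y)+2\log^+|y|\le2\log(1+|y|^2).\tag{8}$$

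**Lemma 6.1 (Sample means).** Let $s_n>0$, $a=s_n/\eta$, $u_n\in\mathbb R^d$ and $M_n=(\bar\varepsilon_N-u_n)/s_n$.

(a) If $M_n$ converges in probability to a constant, then $NQ(a)\to0$.

(b) $M_n$ is tight if and only if $\lim_K\limsup_nNQ(Ka)=0$ and $|u_n-\tau(a)|=O(s_n)$.

(c) If $M_n$ converges in law, the limit is infinitely divisible. Its exponent $\psi$ is the locally uniform limit of $\psi_n(u)=\eta^{-1}\big(\mathbb Ee^{iu^\top(\varepsilon-u_n)/a}-1\big)$.

*Proof.* Since $N\eta\to1$, we may replace $M_n$ by $(S_N-Nu_n)/a$.

(a) Let $\phi$ be the characteristic function of $\varepsilon$. Let $\varepsilon'$ be an independent copy of $\varepsilon$, and put $\tilde Q(b)=\mathbb EF((\varepsilon-\varepsilon')/b)$. Uniformly for $|u|\le1$ we have $|\phi(u/a)|^{2N}\to1$, hence $N(1-|\phi(u/a)|^2)\to0$. Averaging over the unit ball gives $N\tilde Q(a)\to0$. As $\varepsilon$ is non-degenerate, $a\to\infty$.

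Choose $r$ with $\mathbb P(|\varepsilon'|\le r)\ge1/2$. For $b\ge1$,
$$\tfrac12Q(b)\le2\tilde Q(b)+2r^2b^{-2}\le C\tilde Q(b),$$
because $\tilde Q(b)\ge\tilde Q(1)b^{-2}$. This proves (a).

(b) If $M_n$ is tight, apply (a) to $M_n/K_n$ for arbitrary $K_n\to\infty$. This yields the first condition.

Assume now the first condition. Then $NQ(a)$ is bounded. Truncating the summands at $Ka$, with $K\ge1$, changes $S_N$ with probability at most $NQ(Ka)$. The truncated version of $(S_N-N\tau(a))/a$ has total variance at most $K^2NQ(a)$ and mean of norm at most $KNQ(a)$. So $(S_N-N\tau(a))/a$ is tight. It follows that $M_n$ is tight exactly when the second condition holds.

(c) This is the classical fact that, for characteristic functions $\phi_n$, if $\phi_n^N$ has a continuous limit, then the limit is an infinitely divisible $e^\psi$ and $N(\phi_n-1)\to\psi$ locally uniformly. See [5, XVII.1] and [17, Lemma 7.7]. ∎

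**Lemma 6.2.** The law of $Z_L$ determines that of $L_1$. One is a point mass if and only if the other is.

*Proof.* The exponent of $Z_L$ is $\Psi=\lim_T\Psi_T$. By (3),
$$\Psi(u)-e^{-\kappa T}\Psi(e^{(\kappa I-H)T}u)=\Psi_T(u).$$
Dividing by $T$ and letting $T\downarrow0$ recovers $\psi(u)$. This identity and (3) also show that $\Psi$ is linear exactly when $\psi$ is. ∎

**Lemma 6.3 (One step).** Let $m\in\mathbb R^d$, $R>0$, $b=R/\eta_k$ and $f(u)=\langle u\rangle^{-2}$. Put
$$u=\frac{\theta_k-m}R,\qquad u^+=\frac{\theta_{k+1}-m}R,\qquad v=\frac{\tau(b)-h(\theta_k)}b.$$
There is an absolute constant $C_*$ such that
$$\mathbb E_kF(u^+)\le|u|^2+2u^\top v+C_*\big[Q(b)+\mathbb E_k\Upsilon(D_{k+1}/b)\big]\quad\text{on }\{|u|\le2\},\tag{9}$$
$$\mathbb E_kf(u^+)\le f(u)-2f(u)^2u^\top v+C_*\big[Q(b)+\mathbb E_k\Upsilon\big(D_{k+1}/(b\langle u\rangle)\big)\big].\tag{10}$$

*Proof.* Let $w=(\varepsilon_{k+1}\mathbf 1(|\varepsilon_{k+1}|\le b)-D_{k+1})/b$. Both $F$ and $f$ take values in $[0,1]$, so replacing $u^+$ by $u+w$ costs at most $Q(b)$. We have $\mathbb E_kw=v$ and, for $r\ge1$,
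$$\mathbb E_k\Upsilon(w/r)\le4Q(b)+4\mathbb E_k\Upsilon(D_{k+1}/(br)).$$

If $|u|\le2$, then $F(u+w)\le|u|^2+2u^\top w+5\Upsilon(w)$. For $|w|\le1$ this follows by expanding the square, and for $|w|>1$ the right side exceeds 1. This gives (9).

For (10), use
$$f(u+w)\le f(u)+\nabla f(u)^\top w+C\Upsilon(w/\langle u\rangle),\qquad\nabla f(u)=-2f(u)^2u.$$
For $|w|\le\langle u\rangle/2$ this is Taylor's formula with $\|\nabla^2f(y)\|\le10\langle y\rangle^{-2}$. For larger $w$ it follows from $0\le f\le1$ and $|\nabla f(u)|\le2/\langle u\rangle$. ∎

We combine (9) with optional stopping at the first exit from the unit ball. Suppose $(U_k)_{j\le k\le n}$ is adapted, and $\mathbb E_kF(U_{k+1})\le|U_k|^2+\delta_k$ on $\{|U_k|\le1\}$, with deterministic $\delta_k\ge0$. Then
$$\mathbb P\Big(\max_{j\le k\le n}|U_k|>1\Big)\le\mathbb EF(U_j)+\sum_{k=j}^{n-1}\delta_k.\tag{11}$$

**Lemma 6.4 (Consistency).** $\theta_n\to0$ in probability. For constant steps it is enough that $\eta\to0$ and $n\eta\to\infty$.

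*Proof. Case $p=2$.* Fix $\delta\in(0,\mu/4]$ and put
$$r=4/\mu,\qquad R_k=\delta(r+t_k),\qquad b_k=R_{k+1}/\eta_k,\qquad U_k=\theta_k/R_k.$$
Fix $j$ such that $\eta_k\le r$ and $C_*C_0\eta_k\le1$ for $k\ge j$. For constant steps take $j=1$ and $n$ large.

For each fixed $k$ we have $t_k\to\infty$, and always $b_k\ge\delta r/\eta_k$. Hence $\mathbb EF(U_j)\to0$ and $b_*:=\min_kb_k\to\infty$. We may thus assume that $b_k\ge1$ and $|\tau(b_k)|\le\mu/4$.

Let $x=\theta_k$ satisfy $|x|\le R_k$. Then $\delta|x|^2/R_k\le\min(\delta|x|,|x|^2/r)\le\Gamma(x)/4$, and so
$$\frac{|x|^2}{R_{k+1}^2}-\frac{|x|^2}{R_k^2}\le\frac{2\delta\eta_k|x|^2}{R_kR_{k+1}^2}\le\frac{\eta_k\Gamma(x)}{2R_{k+1}^2}.$$
Using $|x|\le1+\Upsilon(x)$ for the first bound, we also have
$$2x^\top\tau(b_k)\le2|\tau(b_k)|+\tfrac12\Gamma(x),\qquad \frac{C_*C_0\Gamma(x)}{b_k^2}\le\frac{\eta_k\Gamma(x)}{R_{k+1}^2}.$$
Apply (9) with $m=0$ and $R=R_{k+1}$, together with Assumption 2.5. The drift term $-2\eta_k\Gamma(x)/R_{k+1}^2$ cancels these three multiples of $\Gamma$. What remains is
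$$\mathbb E_kF(U_{k+1})\le|U_k|^2+2|\tau(b_k)|\,\eta_k/R_{k+1}^2+CQ(b_k).$$

By telescoping, $\sum\eta_k/R_{k+1}^2\le2/(\delta^2r)$. So the terms containing $\tau$ have a sum tending to 0.

Next, $k\eta_k\le Cn\eta$ for $k\le n$. Under (S1) this holds because $k\eta_k$ is regularly varying with positive index. Since $r+t_{k+1}\ge(n-k)\eta$, we get $b_k\ge c'\min(k,n-k)$. By dominated convergence,
$$\sum_kQ(b_k)\le2\sum_{i\ge1}Q(\max(b_*,c'i))\to0.$$
Now (11) gives $\mathbb P(|\theta_n|>\delta r)\to0$, and $\delta$ is arbitrarily small.

*Case $p<2$.* Let $V(x)=\langle x\rangle-1$. A similar regularized norm is used in [12]. The function $V$ is 1-Lipschitz and $\|\nabla^2V(x)\|\le1/\langle x\rangle$. Splitting at $|w|=\langle x\rangle/2$ gives
$$V(x+w)\le V(x)+x^\top w/\langle x\rangle+C\langle x\rangle\Upsilon(w/\langle x\rangle).$$
Take $w=\eta_k(\varepsilon-D(x,\xi))$. The linear term has mean $-\eta_k\Gamma(x)/\langle x\rangle\le-\mu\eta_kV(x)$. By (6) and the inequality $r\Upsilon(y/r)\le\Upsilon(y)$ for $r\ge1$, the last term has mean at most $C\mathbb E\Upsilon(\eta_k\varepsilon)+C\eta_k^p\langle x\rangle$. For small $\eta_k$, therefore,
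$$\mathbb EV(\theta_{k+1})\le(1-\mu\eta_k/2)\,\mathbb EV(\theta_k)+o(\eta_k).$$
All these expectations are finite, since (6) with $b=\langle x\rangle$ gives $\mathbb E|D(x,\xi)|\le C\langle x\rangle$. Iterating yields $\mathbb EV(\theta_n)\to0$. ∎

Call a sequence $\sigma=\sigma_n\to0$ a *scale* if $J_n(\sigma)$ is bounded. By (7), a scale satisfies $\sigma/\eta\to\infty$. Since $Q(b)\ge Q(1)b^{-2}$, it also satisfies $\sigma^2\ge c'\eta$.

For large $n$, let $m(\sigma)$ be the solution near 0 of $h(m)=\tau(\sigma/\eta)$. Then $m(\sigma)\to0$. We shall use the condition
$$\eta^{1-1/p}|m|=o(\sigma).\tag{12}$$
For $p=2$ it holds automatically whenever $m\to0$ and $\sigma$ is a scale.

**Lemma 6.5 (Windows).** Let $\sigma$ be a scale, $\gamma>\kappa/2$ and $\delta>0$. Put
$$R_k=\sigma e^{\gamma t_k},\qquad b_k=R_{k+1}/\eta_k,\qquad k_0=\min\{k:R_k\le\delta\}.$$
The following hold for large $n$, with $k$ ranging over $k_0\le k<n$ and with $C$ depending only on $\gamma$ and the schedule.

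(a) $\eta_{k_0}\to0$, $R_{k_0}\to\delta$, $t_{k_0}\to\infty$, $\min_kb_k\to\infty$, and $\theta_{k_0}\to0$ in probability. If $\kappa=0$, then $\eta_k\le2\eta$.

(b) $\sum_kQ(b_k)\le CJ_n(\sigma)$.

(c) If (12) holds, the numbers $e_k=|m|^pb_k^{-p}+\eta_k^p$ satisfy $\sum_ke_k\to0$.

(d) For $0<\sigma'\le\sigma$, the numbers $z_k=|\tau(b_k)-\tau(\sigma'/\eta)|/b_k$ satisfy $z_k^2\le CJ_n(\sigma')\eta_kQ(b_k)$.

*Proof.* Put $b=\sigma/\eta$. Since $\sigma^2\ge c'\eta$, we have $t_{k_0}\le(2\gamma)^{-1}\log(1/\eta)+O(1)$.

Suppose first that $\kappa=0$. Then $n-k_0\le t_{k_0}/\eta=o(n)$. Hence $\eta_k\le2\eta$, and $\sum\eta_k^p\le(2\eta)^{p-1}t_{k_0}\to0$. With $i=n-1-k$, we have $b_k\ge be^{\gamma i\eta}/2$. So $\sum b_k^{-p}\le Cb^{-p}/\eta$, and by (7) and (8),
$$\sum_kQ(b_k)\le4Q(b)+\frac4\eta\int_0^\infty Q(be^{\gamma t})\,dt\le CJ_n(\sigma).$$

Under (S2), $t_k=c\log(n/k)+O(1)$ and $2c\gamma>1$. Hence $k_0\ge c'n^{1-1/(2c\gamma)}\to\infty$, and $\sum\eta_k^p\to0$. Both $Q(b_k)/Q(b)$ and $(b/b_k)^p$ are at most
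$$1+(b/b_k)^2\le1+C(n/k)^{2-2c\gamma}.$$
The sum of these bounds is $O(n)=O(1/\eta)$. This proves (b) and (c) in both cases.

In both cases $\eta\le\eta_k\le C\eta e^{2\gamma t_{k+1}}$, and therefore
$$\eta\max(b,b_k)^2\le C\eta_kb_k^2.$$
Together with (5) and (7), this proves (d). It also gives $b_k^2\ge c'/\eta_{k_0}\to\infty$.

Finally, $\delta e^{-\gamma\eta_{k_0-1}}<R_{k_0}\le\delta$. So $R_{k_0}\to\delta$, and $t_{k_0}\to\infty$ because $\sigma\to0$. Lemma 6.4 applies at time $k_0$. ∎

### 6.3 Proof of Sufficiency

Fix $\kappa/2<\gamma<\lambda'<\lambda$. Choose $\delta>0$ such that
$$(x-y)^\top(h(x)-h(y))\ge\lambda'|x-y|^2\qquad\text{for }|x|,|y|\le2\delta.$$
In this subsection we use Lemma 6.5 with these values of $\gamma$ and $\delta$.

**Lemma 6.6 (Confinement).** There is a constant $C_1$ with the following properties. Let $\sigma'\le\sigma$ be scales, and put $m=m(\sigma')$ and $\Delta_n=C_1(1+J_n(\sigma'))J_n(\sigma)$.

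(a) If (12) holds, then $\mathbb P(|\theta_k-m|>R_k\text{ for some }k_0\le k\le n)\le\Delta_n+o(1)$.

(b) Suppose that $\eta^{1-1/p}|m_n|=o(\sigma)$. Suppose also that $\Delta_n\le1/4$ and $\mathbb P(|\theta_n-m_n|\le\sigma)\ge1/2$ for large $n$. Then $|m_n-m|\le2\sigma$ for large $n$, and (12) holds.

*Proof.* (a) Let $U_k=(\theta_k-m)/R_k$. On $\{|U_k|\le1\}$, apply (9) with $R=R_{k+1}$, so that $u=e^{\gamma\eta_k}U_k$. Since $h(m)=\tau(\sigma'/\eta)$,
$$2u^\top v\le-2\lambda'\eta_k|u|^2+2|u|z_k\le-2\gamma\eta_k|u|^2+Cz_k^2/\eta_k.$$
Also $(1-2\gamma\eta_k)|u|^2\le|U_k|^2$ and $|\theta_k|\le|m|+R_k$. Thus (6) and Lemma 6.5(d) give
$$\mathbb E_kF(U_{k+1})\le|U_k|^2+C(1+J_n(\sigma'))Q(b_k)+Ce_k.$$
By Lemma 6.5(a), $\mathbb EF(U_{k_0})\to0$. The claim follows from (11) and Lemma 6.5(b), (c).

(b) The scale $\sigma+|m|/2$ always satisfies (12). Apply (a) with this scale. For large $n$, the events $\{|\theta_n-m|\le\sigma+|m|/2\}$ and $\{|\theta_n-m_n|\le\sigma\}$ then intersect. Hence $|m|\le2|m_n|+4\sigma$, which gives (12) for $\sigma$. Applying (a) again, now with $\sigma$, gives $|m_n-m|\le2\sigma$. ∎

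Consider the two conditions
$$\lim_{K\to\infty}\limsup_nJ_n(Ks_n)=0,\tag{13}$$
$$|h(m_n)-\tau(s_n/\eta)|=O(s_n).\tag{14}$$

**Lemma 6.7.** Let $(m_n,s_n)$ be admissible and satisfy (13) and (14). Then $X_n$ and $M_n$ are tight. If $M_n\Rightarrow L_1$, then $Z_L$ exists and $X_n\Rightarrow Z_L$.

*Proof.* Write $s=s_n$ and $a=s/\eta$. By (7), $s$ is a scale. Tightness of $M_n$ follows from (7) and Lemma 6.1(b).

By (14), $|m_n-m(s)|=O(s)$. Thus Lemma 6.6(a) applies to the scales $s\le Ks$. For fixed $T$, let $k_T=\min\{k:t_k\le T\}$ and
$$A_K=\{|\theta_k-m_n|\le2Kse^{\gamma t_k}\text{ for all }k_T\le k\le n\}.$$
Since $k_T\ge k_0$ eventually, we obtain
$$\lim_{K\to\infty}\sup_T\limsup_n\mathbb P(A_K^c)=0.\tag{15}$$
In particular, $X_n$ is tight.

Now suppose $M_n\Rightarrow L_1$. Put
$$\Phi_k=\prod_{j=k}^{n-1}(I-\eta_jH),\qquad\zeta_{k+1}=D_{k+1}-h(\theta_k),\qquad r_k=h(\theta_k)-h(m_n)-H(\theta_k-m_n).$$
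Iterating the recursion from $k_T$ gives
$$X_n=Y_{n,T}+\frac{\Phi_{k_T}(\theta_{k_T}-m_n)}s-\sum_{k=k_T}^{n-1}\frac{\eta_k}s\Phi_{k+1}(r_k+\zeta_{k+1}),\tag{16}$$
where
$$Y_{n,T}=\sum_{k=k_T}^{n-1}\frac{\eta_k}s\Phi_{k+1}\big(\varepsilon_{k+1}-h(m_n)\big).$$
These sums have $O(1/\eta)$ terms. Uniformly in their range, $\Phi_{k+1}=e^{-Ht_k}+o(1)$ and $\eta_k/\eta=e^{\kappa t_k}+o(1)$. By Lemma 6.1(c) and a Riemann sum,
$$\mathbb Ee^{iu^\top Y_{n,T}}=\prod_k\Big[1+\eta\,\psi_n\Big(\frac{\eta_k}\eta\Phi_{k+1}u\Big)\Big]\to e^{\Psi_T(u)}.$$
So $Y_{n,T}\Rightarrow Z_{L,T}$.

On $A_K$, the second term of (16) has norm at most $2Ke^{-(\lambda-\gamma)T}+o(1)$. On the same event $\max_k|r_k|=o(s)$, because $h$ is $C^1$ near 0.

It remains to treat the martingale differences
$$W_k=\frac{\eta_k}s\Phi_{k+1}\zeta_{k+1}\,\mathbf 1\big(|\theta_k-m_n|\le2Kse^{\gamma T}\big).$$
By (6), admissibility and the continuity of $\omega$ at 0,
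$$w_n:=\sum_k\mathbb E\Upsilon(W_k)\le\frac{C_{K,T}}\eta\Big(o(1)\,Q(a)+\frac{(|m_n|+s)^p}{a^p}\Big)\to0.$$
Split each $W_k$ according to whether $|W_k|\le1$, and center both parts conditionally. This gives $\mathbb E|\sum_kW_k|\le\sqrt{w_n}+2w_n\to0$.

Let $\pi$ be the Prokhorov distance between laws. The preceding bounds and (15) show that
$$\limsup_n\pi(X_n,Z_{L,T})\to0\qquad\text{as }T\to\infty.$$
By the triangle inequality, the laws of $Z_{L,T}$ are Cauchy for $\pi$. Since $\pi$ is complete, $Z_L$ exists, and $X_n\Rightarrow Z_L$. ∎

### 6.4 Proof of Necessity

We now use Lemma 6.5 with $\gamma=2\Lambda+1$ and an arbitrary $\delta>0$. The symbols $R_k,b_k,k_0$ refer to this faster tube.

**Lemma 6.8 (No return).** Let $\sigma$ be a scale with $J_n(\sigma)\le1$, and suppose $m=m(\sigma)$ satisfies (12). Put $U_k=(\theta_k-m)/R_k$. For every stopping time $\nu\ge k_0$, on $\{\nu\le n\}$,
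$$\mathbb E[f(U_n)\mid\mathcal F_\nu]\le f(U_\nu)+C_2J_n(\sigma)+o(1).$$
The $o(1)$ term is deterministic, and $C_2$ does not depend on $\sigma$ or $\delta$.

*Proof.* Apply (10) with $R=R_{k+1}$, so that $u=e^{\gamma\eta_k}U_k$. Take $z_k$ from Lemma 6.5(d) with $\sigma'=\sigma$. Then $|v|\le\Lambda\eta_k|u|+z_k$, and hence
$$-2f(u)^2u^\top v\le\gamma\eta_k|u|^2f(u)^2+z_k^2/\eta_k.$$
For large $n$, the shrinking of the tube compensates for the first term:
$$f(U_k)-f(u)=(|u|^2-|U_k|^2)f(u)f(U_k)\ge(1-e^{-2\gamma\eta_k})|u|^2f(u)^2\ge\gamma\eta_k|u|^2f(u)^2.$$
Finally, $|\theta_k|/(b_k\langle u\rangle)\le|m|/b_k+\eta_k$. So (6) and Lemma 6.5(d) give
$$\mathbb E_kf(U_{k+1})\le f(U_k)+CQ(b_k)+Ce_k.$$
Sum from $\nu$ to $n-1$ and use Lemma 6.5(b), (c). ∎

**Lemma 6.9.** If $(m_n,s_n)$ is admissible and $X_n$ is tight, then (13) and (14) hold.

*Proof.* Suppose that (13) fails. Then, along a subsequence, $J_n(K_ns_n)\ge\beta$ for some $K_n\to\infty$ and some $\beta>0$. Decrease $\beta$ so that $\beta\le1$, $2C_1\beta\le1/4$ and $C_2\beta\le1/50$.

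By continuity, choose $\sigma\ge K_ns_n$ with
$$J_n(\sigma)=\beta.\tag{17}$$
Since $J_n(\delta)\to0$ for every fixed $\delta$, we have $\sigma\to0$. Thus $\sigma$ is a scale, and $(\theta_n-m_n)/\sigma\to0$ in probability.

Put $b=\sigma/\eta$ and $m=m(\sigma)$. Lemma 6.6(b) with $\sigma'=\sigma$ gives (12) and $|m_n-m|\le2\sigma$. In the notation of Lemma 6.8, it follows that $\mathbb P(|U_n|>3)\to0$.

*The path stays in the fast tube.* Let $\nu$ be the first $k\in[k_0,n]$ with $|U_k|>7$, and let $\nu=\infty$ if there is none. On $\{\nu\le n\}$ we have $f(U_\nu)<1/50$. Lemma 6.8 then gives $\mathbb E[f(U_n)\mid\mathcal F_\nu]\le1/20$ for large $n$. Since $f\ge1/10$ on the ball of radius 3, we get $\mathbb P(|U_n|>3\mid\mathcal F_\nu)\ge1/2$ on this event. Therefore $\mathbb P(\nu\le n)\to0$.

*Large shocks are rare.* We have
$$\varepsilon_{k+1}/b_k=U_{k+1}-e^{\gamma\eta_k}U_k+D_{k+1}/b_k.$$
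So on $\{\nu=\infty\}$, either $|\varepsilon_{k+1}|\le22b_k$ or $|D_{k+1}|>b_k$.

On $\{\nu>k\}$ we have $|\theta_k|\le|m|+7R_k\le8\delta$ for large $n$. Put $\omega^*(\delta)=\sup_{|x|\le8\delta}\omega(x)$. By (6) and Lemma 6.5,
$$\sum_k\mathbb P(\nu>k,\ |D_{k+1}|>b_k)\le C\omega^*(\delta)+o(1),$$
with $C$ independent of $\delta$.

Let $\Sigma_n(\delta)=\sum_{k=k_0}^{n-1}\mathbb P(|\varepsilon|>22b_k)$. By independence,
$$1-e^{-\Sigma_n(\delta)}\le\mathbb P(|\varepsilon_{k+1}|>22b_k\text{ for some }k_0\le k<n)\le C\omega^*(\delta)+o(1).$$
Consequently,
$$\lim_{\delta\downarrow0}\limsup_n\Sigma_n(\delta)=0.\tag{18}$$

We claim that, for some constant $K_*\ge1$,
$$\eta^{-1}\mathbb E\big[\varphi(\varepsilon/b)\,\mathbf 1(|\varepsilon|>K_*b)\big]\to0.\tag{19}$$

Under (S2), eventually $k_0\le n/2$, and $22b_k\le K_*b$ for $k\ge n/2$ with a suitable constant $K_*$. Thus (18) gives $n\mathbb P(|\varepsilon|>K_*b)\to0$, which is (19).

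If $\kappa=0$, then $b_k\le be^{2\gamma(n-1-k)\eta}$. Moreover $e^{2\gamma(n-k_0)\eta}\ge e^{\gamma t_{k_0}}\ge\delta/(2\sigma)$ for large $n$. Hence
$$\Sigma_n(\delta)\ge\frac1\eta\int_0^{(n-k_0)\eta}\mathbb P(|\varepsilon|>22be^{2\gamma t})\,dt\ge\frac1{2\gamma\eta}\Big(\mathbb E\log^+\frac{|\varepsilon|}{22b}-\mathbb E\log^+\frac{\eta|\varepsilon|}{11\delta}\Big).$$
The last expectation is $o(\eta)$, because $\log^+|y|\le\Upsilon(y)$. So (18) gives $\eta^{-1}\mathbb E\log^+(|\varepsilon|/(22b))\to0$. This implies (19) with $K_*=44$.

*The contradiction.* Since $\varphi(y)\le|y|^2$, (19) yields, for every $K\ge1$,
$$J_n(K\sigma)\le(K_*/K)^2\,\eta^{-1}Q(b)+o(1).\tag{20}$$
By (7), $\eta^{-1}Q(b)\le2\beta$. So the admissible pair $(m,\sigma)$ satisfies (13). It satisfies (14) by the definition of $m$.

By Lemmas 6.1(c) and 6.7, along a further subsequence,
$$(\bar\varepsilon_N-h(m))/\sigma\Rightarrow L_1,\qquad U_n\Rightarrow Z_L.$$
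But $U_n$ differs from a deterministic sequence by $o_{\mathbb P}(1)$, so $Z_L$ is a point mass. By Lemma 6.2, so is $L_1$. Lemma 6.1(a) now gives $\eta^{-1}Q(b)\to0$. Then (20) with $K=1$ contradicts (17). This proves (13).

Finally, apply Lemma 6.6(b) to the scales $s_n\le Ks_n$, with $K$ fixed and large. It gives $|m_n-m(s_n)|\le2Ks_n$, and hence (14). ∎

### 6.5 Proof of Theorems 3.1 and 4.2

By Lemmas 6.7 and 6.9, $X_n$ is tight if and only if (13) and (14) hold.

Under (S2), Lemma 6.1(b) says that these two conditions are equivalent to tightness of $M_n$. If $\kappa=0$, Lemma 6.1(b) and (8) show that they are equivalent to tightness of $M_n$ together with (4). This proves (a). The "if" part of (b), including the form of the limit, now follows from Lemmas 6.1(c) and 6.7.

Conversely, suppose $X_n\Rightarrow X$. By (a), $M_n$ is tight, and (4) holds when $\kappa=0$. By Lemma 6.7, every subsequential limit $L_1$ of $M_n$ satisfies $Z_L\overset d=X$. By Lemma 6.2 all these limits have the same law. Hence $M_n$ converges in law. ∎

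### 6.6 Proof of Theorem 4.1

Assume (i). By Theorem 4.2 and Lemma 6.2, $M_n\Rightarrow L_1$ with $L_1$ non-degenerate, and the limit in (i) is $Z_L$.

For a large integer $j$, let $n(j)$ be the largest $n$ with $N_n\le j$. Since $N_{n+1}/N_n\to1$, we have $N_{n(j)}/j\to1$. Lemma 6.1(c) then gives
$$\frac{S_j-j\,h(m_{n(j)})}{s_{n(j)}/\eta_{n(j)}}\Rightarrow L_1.$$
This is (ii), and it shows that $L$ is stable.

Assume (ii), and let $(S_N-Nu_N)/B_N\Rightarrow L_1$, a non-degenerate limit of index $\alpha$. The law of large numbers gives $B_N/N\to0$ and $u_N\to0$. In particular $\alpha\ge1$.

Put $s_n=\eta_nB_{N_n}$, and let $m_n$ be as in the statement. If $\alpha>1$, then $|m_n|=O(s_n)$. If $\alpha=1$, then $s_n=\eta_n^{o(1)}$. In both cases the normalization is admissible, and $M_n\Rightarrow L_1$.

It remains to check (4). Fix $\beta>0$. By Lemma 6.1(b), applied with $\eta=1/N$, there is a $K$ such that $\mathbb P(|\varepsilon|>KB_N)\le\beta/N$ for all large $N$. By regular variation, $B_{2N}\le4B_N$ for large $N$. Hence $\mathbb P(|\varepsilon|>4^iKB_N)\le2^{-i}\beta/N$ for all $i\ge0$, and
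$$N\,\mathbb E\log^+\frac{|\varepsilon|}{KB_N}\le2\beta\log4.$$
So (4) holds, and Theorem 4.2 completes the proof. ∎

### 6.7 Proof of Corollary 4.3

Let $\alpha\in(1,2]$. In both cases the stated tail condition is equivalent to $Q(b)=O(b^{-\alpha})$. Take $m_n=0$ and $s_n=\eta_n^{1-1/\alpha}$, and put $a_n=s_n/\eta_n=\eta_n^{-1/\alpha}$.

If $X_n$ is tight, then (13) and (7) give $Q(a_n)=O(a_n^{-\alpha})$. Since $a_{n+1}/a_n\to1$ and $Q$ is monotone, $Q(b)=O(b^{-\alpha})$.

Conversely, this bound and (8) give $J_n(Ks_n)\le CK^{-\alpha}$, which implies (13). Since $\varepsilon$ is centered,
$$|\tau(a_n)|\le a_nQ(a_n)+\int_{a_n}^\infty Q=O(s_n).$$
This is (14), and Lemma 6.7 gives tightness. ∎

### 6.8 Proof of Proposition 4.4

Let $\nu_1,\nu_2,\dots$ be nonzero finite measures on $\mathbb R^d\setminus\{0\}$ with finite supports. Put $w_j=\int(1+|x|^2)\,\nu_j(dx)$ and $q_0=1$.

Choose $n_1<n_2<\cdots$ so that $q_j=\eta_{n_j}\le1/3$ and $a_j=q_j^{-1/2}\log(1/q_j)$ satisfy
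$$q_ja_j^{2-1/j}w_j\le2^{-j}q_{j-1},\qquad\sum_{i<j}q_ia_i^2w_i\le q_ja_j^2/j.\tag{21}$$
Both inequalities hold once $n_j$ is large enough.

Let $\varepsilon^0$ have law $\sum_jq_j\nu_j(\cdot/a_j)$ away from 0, with the remaining mass at 0. By (21), this is a probability law with finite moments of every order below 2. Set $\varepsilon=\varepsilon^0-\mathbb E\varepsilon^0$, $s_{n_j}=q_ja_j$ and $m_{n_j}=0$.

If $|\chi|\le C\Upsilon$, then
$$q_j^{-1}\mathbb E\chi(\varepsilon^0/a_j)=\int\chi\,d\nu_j+O(1/j).\tag{22}$$
To see this, use (21) with $\Upsilon(y)\le|y|^2$ for the blocks $i<j$, and with $\Upsilon(y)\le|y|$ for the blocks $i>j$.

We apply (22) to $\chi_u(y)=e^{iu^\top y}-1-iu^\top y$ and to $\log^+(|y|/K)$. Since $a_j^{-2}=o(q_j)$, the first choice gives
$$\mathbb Ee^{iu^\top\varepsilon/a_j}=1+q_j\Big(\int\chi_u\,d\nu_j+o(1)\Big)$$
along any subsequence on which the integrals are bounded. The shift by $\mathbb E\varepsilon^0$ does not affect (4), because $a_j\to\infty$.

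(a) Let $(\nu_j)$ list every such measure with rational atoms and weights, each infinitely often. Along the indices with $\nu_j=\nu$, condition (4) holds and $M_{n_j}\Rightarrow L_1$, where $L$ has exponent $\int\chi_u\,d\nu$. By Theorem 4.2, $Z_L$ is a subsequential limit.

The set of subsequential limit laws is closed under translation. By a diagonal argument it is also closed under weak limits. It therefore suffices to approximate a general $Z_L$.

Suppose first that $L$ is centered and has bounded jumps. Its exponent is a pointwise limit of exponents $\int\chi_u\,d\nu$ from our list, with $\int|x|^2d\nu$ bounded. To obtain these, discretize the Lévy measure, and replace each Gaussian component of covariance $vv^\top$ by atoms of mass $r^2/2$ near $\pm v/r$, with $r\to\infty$. The approximating exponents are bounded by $C|u|^2$. Since $\kappa<2\lambda$, dominated convergence applies in (3) with $T=\infty$.

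A drift in $L$ only translates $Z_L$. Finally, let $L$ have Lévy measure $\nu_L$. Deleting the jumps larger than $r$ changes $\psi(u)$ by at most $\int_{|x|>r}\min(2,|u||x|)\,\nu_L(dx)$. The resulting change in the exponent of $Z_L$ tends to 0 as $r\to\infty$. For $\kappa=0$ this uses the logarithmic moment of $L$.

(b) Fix a measure $\nu$ from the list and a unit vector $v$. Take $\nu_j=\nu+j^{-1}(\delta_{e^jv}+\delta_{-e^jv})$. Then $\int\chi_u\,d\nu_j\to\int\chi_u\,d\nu$, so $M_{n_j}$ converges in law. However,
$$\liminf_j\int\log^+(|x|/K)\,\nu_j(dx)\ge2\qquad\text{for every }K.$$
So (4) fails, and $X_{n_j}$ is not tight by Theorem 4.2. ∎

### 6.9 Proof of Proposition 4.5

Let $x_j=2^{2^j}$ for $j\ge1$. Let $\varepsilon$ be symmetric, with $\mathbb P(|\varepsilon|=x_j)=2^jx_j^{-2}$ and the remaining mass at 0. It has finite moments of every order below 2.

Put $G(x)=\mathbb E[\varepsilon^2\mathbf 1(|\varepsilon|\le x)]$. For $x\ge4$ we have $G(x)\asymp\log x$ and $Q(x)\le Cx^{-2}\log x$. Moreover $G(x_j)/G(x_j/2)\to2$, while $G(2x_j)/G(x_j)=1$. So $G$ is not regularly varying. Regular variation of $G$ is necessary for membership in a stable domain of attraction [5, XVII.5], so $\varepsilon$ lies in none.

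With $\Pi_n=\prod_{j<n}(1-c/j)\asymp n^{-c}$, the recursion gives
$$\theta_n/\Pi_n=\sum_{k<n}w_k\varepsilon_{k+1},\qquad w_k=\frac c{k\,\Pi_{k+1}}\asymp k^{c-1}.$$

If $c<1/2$, choose $q\in(1,2)$ with $q(1-c)>1$. Then $\sum_kw_k^q\,\mathbb E|\varepsilon|^q<\infty$, so the series converges almost surely. Its sum is non-degenerate, since the terms are independent and non-degenerate.

If $c=1/2$, put $B=(\log n)^{3/4}$. Then
$$\sum_{k<n}\mathbb P(|\varepsilon|>B\sqrt k)\le\mathbb E\min(n,\varepsilon^2/B^2)=nQ(B\sqrt n)=O(B^{-2}\log n)\to0.$$
We may therefore truncate $\varepsilon_{k+1}$ at $B\sqrt k$. The weighted truncated terms are centered and bounded by $CB=o(\log n)$. Their total variance is of order $\sum_{k<n}k^{-1}\log(B\sqrt k)\asymp\log^2n$. Lindeberg's theorem gives a non-degenerate Gaussian limit, with $s_n\asymp n^{-1/2}\log n$. ∎

## 7 Conclusion

Under our assumptions on the loss and the gradient increments, the noises for which SGD has a limit law are exactly those for which the sample mean has one. Along subsequences, the two differ by the logarithmic condition (4), which reflects how long SGD remembers a large shock.

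For steps $c/n$ the equivalence holds when $c\lambda>1/2$ and can fail otherwise. In the remaining range, [3, Corollary 4.3] gives a sufficient condition, and we have not found a full characterization. All our normalizations are scalar. Matrix normalizations, which could resolve directions with different tail indices, and dependent data are natural next problems.
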